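# Learning Explainable Neural Networks under Unknown Smoothed Feature Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An explainable neural network (xNN) is a sum of $k$ unknown ridge functions along orthonormal directions in $\mathbb R^p$. We study the cost of fitting it from $n$ random samples when the features have an unknown, arbitrarily dependent subgaussian law, smoothed by Gaussian noise of fixed variance. The ridge functions have $s\ge3$ derivatives of polynomial growth, and each is either at most quadratic or bounded away from the quadratics. We construct an estimator, computable in $O(n^2)$ operations, whose risk is at most $(k\log n)^Cn^{-2s/(2s+1)}$ once $n\ge p^{C\log(2k)}$. If the features also satisfy a Poincaré inequality, $n\ge p^C$ suffices, so the cost is polynomial in dimension, width and accuracy together. The non-quadratic components are recovered individually when their scales exceed the estimation error. Without the Poincaré inequality, and for $k\ge(\log p)^3$, no statistical query algorithm can improve the order $\log k$ of the exponent.

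**Keywords:** Explainable neural network, projection pursuit, unknown design, smoothed analysis, statistical query lower bound.

## 1 Introduction

An interpretable model explains the data only if it has been fitted correctly. For projection pursuit regression (Friedman and Stuetzle, 1981), also called the additive index model, the fitting problem is nonconvex. With the identity link the model reads
$$\mathbb E(y\mid x)=f(x)=\mu+\sum_{j=1}^k\beta_jh_j(w_j^Tx),\qquad x\in\mathbb R^p, \tag{1}$$
where both the projection indexes $w_j$ and the ridge functions $h_j$ are unknown. Building on Vaughan et al. (2018), Yang, Zhang and Sudjianto (2019) made the indexes orthonormal and the ridge functions smooth and normalized. They proved identifiability and trained the resulting xNN by a gradient method, which performed well on correlated features. Whether any efficient method is guaranteed to find the model on such features was left unanswered.

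Earlier guarantees are of three kinds. First, classical theory allows an unknown design but treats the dimension as fixed (Chen, 1991; Hristache et al., 2001). Second, high-dimensional algorithms for sums of ridge functions rely on Gaussian features (Oko et al., 2024; Ren and Lee, 2024), on a known density (Janzamin et al., 2015), or on evaluating $f$ at chosen points (Fornasier et al., 2018; Liu, 2025). Third, polynomial regression handles unknown designs smoothed by Gaussian noise (Kane et al., 2013; Chandrasekaran et al., 2024). That work concerns classification, and the required degree grows with the accuracy and the number of relevant directions. We adopt its model of the features.

We show that the xNN constraints remove the accuracy from the exponent. Squared error $\epsilon$ costs $p^{O(\log 2k)}+\mathrm{poly}(k/\epsilon)$ samples and operations under every smoothed subgaussian design, and $\mathrm{poly}(p,1/\epsilon)$ under a Poincaré inequality. To our knowledge, the latter is the first guarantee for (1) with unknown ridge functions and an unknown non-Gaussian design that is polynomial in dimension, width and accuracy without a monotonicity assumption.

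We also show that statistical query algorithms cannot avoid the exponent $\log k$. The obstruction is concurvity, the nonlinear analogue of collinearity (Buja et al., 1989). Ridge functions that are each easy to learn can be coupled through the design so that they hide one another.

Section 2 states the assumptions and theorems, Section 3 gives the estimator, and Section 4 constructs the hard design. Section 5 concludes. Proofs are collected in the Appendix.

## 2 Explainable Neural Networks

Fix an integer $s\ge3$ and a number $M\ge1$. Let $p\ge2$ and $1\le k\le p$. We observe $n$ independent copies of $(x,y)$ satisfying (1), with $\mathrm{Var}(y\mid x)\le M$. The Euclidean norm of a vector or tensor is $|\cdot|$, and $\|r\|^2=\mathbb E|r(x)|^2$. The letters $c,C$ denote positive constants that depend only on $s$ and $M$.

### 2.1 Model and Design Constraints

**a) Orthogonal, smooth and normalized components**

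- **(C1)** The matrix $W=[w_1,\dots,w_k]$ satisfies $W^TW=I_k$, and $|\mu|+\sum_j|\beta_j|\le M$. Each $h_j$ is $C^s$, with $|h_j^{(i)}(z)|\le M(1+|z|)^M$ for $0\le i\le s$.
- **(C2)** Each $h_j$ is either a polynomial of degree at most two, or satisfies $\|h_j(w_j^Tx)-q(w_j^Tx)\|\ge1/M$ for every such polynomial $q$.

Let $\mathcal N$ index the ridge functions of the second type. Condition (C2) replaces the unit-norm constraint of the xNN by a normalization of the non-quadratic part. Linear and quadratic terms are also the exceptional ones in the identifiability theorem of Yang et al. (2019). The scales $\beta_j$ may be arbitrarily small, and the indexes need not be sparse.

**b) Smoothed features**

- **(D1)** We have $x=\xi+\sigma g$, where $\sigma\ge1/M$ and $g\sim N(0,I_p)$ is independent of $\xi$. Moreover, $\mathbb E\exp\{(u^Tx)^2/M^2\}\le2$ for all unit vectors $u$.

The vector $\xi$ is unobserved and its law is unknown. By Jensen's inequality it obeys the same subgaussian bound.

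**c) Limited dependence**

The last condition is optional.

- **(D2)** $\mathrm{Var}\,r(x)\le M\|\nabla r\|^2$ for all $C^1$ functions $r$ of polynomial growth.

### 2.2 Learnability Conditions

We count arithmetic operations on real numbers. Gaussian draws have unit cost, and spectral decompositions have cubic cost.

**Theorem 1.** *There is a randomized estimator $\hat f$, using only the sample and $(s,M,k)$, with the following property. Assume (C1), (C2) and (D1). Assume also either that*

*(i) $n\ge p^{C\log(2k)}$, or that*

*(ii) (D2) holds and $n\ge p^C$.*

*Then $\hat f$ is computed in $O(n^2)$ operations, and*
$$\mathbb E\|\hat f-f\|^2\le(k\log n)^C\,n^{-2s/(2s+1)}. \tag{2}$$

The bound (2) does not involve $p$. Its power of $n$ is optimal already for one function of one known variable (Stone, 1982). The predictor $\hat f$ is not itself of the form (1), but the components can be extracted.

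**Theorem 2.** *In the setting of Theorem 1, suppose that $|\beta_j|\ge\beta_*$ for all $j\in\mathcal N$, where $\beta_*\in(0,M]$ is known. For a suitable $C$, put $\epsilon_n=(k\log n)^Cn^{-s/(2s+1)}$ and assume $\epsilon_n\le\beta_*$. Then $O(n^2)$ operations produce orthonormal vectors $\hat w_j$ and functions $\hat F_j$ such that, with probability at least $0.99$, there are exactly $|\mathcal N|$ pairs and*
$$|\hat w_j-w_j|+\min_{a\in\mathbb R}\|\hat F_j-\beta_jh_j-a\|_{L^2[-M,M]}\le\epsilon_n/\beta_*,\qquad j\in\mathcal N .$$
*This holds after relabeling and replacing some pairs $(\hat w_j,\hat F_j(t))$ by $(-\hat w_j,\hat F_j(-t))$.*

We next examine whether the gap between (i) and (ii) is necessary. A *statistical query* algorithm (Kearns, 1998) adaptively chooses functions $\psi(x,y)\in[-1,1]$ and receives $\mathbb E\psi$ up to an adversarial error $\varrho$, called the tolerance. Tolerance $\varrho$ is the accuracy of an average over about $\varrho^{-2}$ samples.

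**Theorem 3.** *For every $s\ge3$ there are $M$ and $c>0$ such that the following holds for all large $p$ and all $(\log p)^3\le k\le p$. Suppose that a possibly randomized statistical query algorithm with tolerance $p^{-c\log k}$ achieves $\|\hat f-f\|^2\le c/k$ with probability at least $2/3$ on every instance satisfying (C1), (C2) and (D1). Then it makes more than $\exp(p^{1/4})$ queries in the worst case.*

### 2.3 Special Cases

1. For bounded $k$, Theorem 1 gives polynomial time under (D1) alone.
2. Conditions (D1) and (D2) hold with dimension-free constants if $\sigma$ is fixed and $\xi$ is centered and either uniformly strongly log-concave or a uniformly Lipschitz image of a standard Gaussian vector.
3. They also hold if $\xi$ has independent, centered and uniformly bounded coordinates, which may be discrete. This follows by tensorizing the one-dimensional inequality of Bardet et al. (2018).
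4. Arbitrary mixtures of these laws satisfy (D1), so case (i) covers heterogeneous populations.

The uniform design in the simulations of Yang et al. (2019) has no Gaussian component and is not covered.

## 3 Computational Method

The estimator alternates between regression on a list of candidate directions and extraction of a new list from the third derivatives of the fit. Such alternation goes back to Hristache et al. (2001), and derivative tensors were used by Janzamin et al. (2015). What is new is that the iteration contracts from an empty list, at a rate independent of $p$ and $k$, without estimating the density.

By moving excess noise into $\xi$, rescaling $x$ and enlarging $M$, we assume from now on that $\sigma=1$.

### 3.1 Hyperparameter Settings

Put $L=\log n$ and
$$J=\lceil n^{1/(2s+1)}\rceil,\quad J_1=\lceil\sqrt J\rceil,\quad R=M\sqrt{8L},\quad\Lambda=M^2(1+R)^M,\quad\tau=\frac1{pL}.$$
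Let $D$ be the largest integer with $p^{2D}\le J$. We assume $n\ge p^{C_0}$, where $C_0$ is chosen after all other constants. Then $n\ge 2^{C_0}$ is large, and each factor $(pL)^C$ below is at most $\sqrt J$.

Let $\mathcal P_D$ be the polynomials of degree at most $D$. Let $\mathcal S_J$ consist of the functions that vanish outside $[-R,R)$ and are polynomials of degree less than $s$ on each of $J$ equal subintervals. For a finite list $\mathcal U$ of unit vectors, $V(\mathcal U)$ is the span of $\mathcal P_D$ and the functions
$$\varphi(u^Tx),\qquad\varphi_1(u^Tx)\,q(x)\qquad(u\in\mathcal U,\ \varphi\in\mathcal S_J,\ \varphi_1\in\mathcal S_{J_1},\ q\in\mathcal P_2).$$
Its dimension is at most $C(1+|\mathcal U|)J$.

Let $\phi(x)=(1,x,x^{\otimes2},\dots,x^{\otimes d})$, where the constant $d$ comes from Lemma 3, and let $G=\mathbb E\phi\phi^T$. Finally, $\mathrm{He}_3$ is the Hermite tensor, characterized by $\mathbb E[r(g)\mathrm{He}_3(g)]=\mathbb E\nabla^3r(g)$.

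### 3.2 The Algorithm

**Algorithm 1.** Put $m=\lceil\log_2n\rceil+1$ and split the sample into $2m+2$ batches of size $n'=\lfloor n/(2m+2)\rfloor$. Reserve one batch for Theorem 2. From another, compute the empirical version $\hat G$ of $G$, and set $\Psi=(\hat G+I)^{-1/2}\phi$. Start from $\mathcal U_0=\emptyset$, and for $t=1,\dots,m$ do the following.

1. On a fresh batch, fit least squares over $V(\mathcal U_{t-1})$. Clip the fit to $[-\Lambda,\Lambda]$ and call it $\hat f_t$.
2. On a fresh batch, with independent standard Gaussian vectors $g_i'$, compute
$$\hat T_t=\frac1{n'\tau^3}\sum_i\hat f_t(x_i+\tau g_i')\,\mathrm{He}_3(g_i')\otimes\Psi(x_i).$$
3. Apply Algorithm 2 to $\hat T_t$ to obtain $\mathcal U_t$.

Return $\hat f=\hat f_m$.

The tensor $\hat T_t$ has four modes and is symmetric in the first three. We regard it as a vector-valued trilinear form.

**Algorithm 2.** Given $\hat T$, let $A$ be the linear map $u\mapsto\hat T(u,\cdot,\cdot)$. For each power of two $a\in[1/(2n),n]$ do the following.

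1. Let $P_a$ project onto the right singular vectors of $A$ with singular values in $[a/2,4a]$. Skip this scale if $\operatorname{rank}P_a>2k$. Otherwise put $\tilde T=\hat T(P_a\cdot,P_a\cdot,P_a\cdot)$, with associated map $\tilde A$.
2. Contract the last two modes of $\tilde T$ with a standard Gaussian array, and take a top unit eigenvector of the resulting matrix, with both signs. Repeat this $\lceil(2k)^CL\rceil$ times.
3. From each starting vector, perform $\lceil2\log_2n\rceil$ updates
$$u\leftarrow\frac{\tilde A^T(u\otimes u\otimes c_u)}{|\tilde A^T(u\otimes u\otimes c_u)|},\qquad c_u=\frac{\tilde T(u,u,u)}{|\tilde T(u,u,u)|}.$$
Discard runs that divide by zero, and add the other end points to the list.

The list has at most $(kL)^C$ elements. Controlling singular values and then waiting for a favorable Gaussian contraction follows Ma et al. (2016) and Schramm and Steurer (2017). Step 3 is a tensor power method (Anandkumar et al., 2014).

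### 3.3 Convergence

For a finite family of vectors, write $B(u_j)=\sup\{|\sum_ja_ju_j|:\sum_ja_j^2\le1\}$. We measure the quality of a list by
$$\Phi(\mathcal U)=\min\Big\{\sum_{j\in S}\beta_j^2|u_j-w_j|^2+\sum_{j\in\mathcal N\setminus S}\beta_j^2\Big\}.$$
The minimum runs over $S\subseteq\mathcal N$ and families $(u_j)_{j\in S}$ in $\mathcal U$ with $B(u_j)\le20$. This restriction keeps the errors of different components from adding coherently. Taking $S=\emptyset$ shows that $\Phi\le M^2$.

**Lemma 1** (Györfi et al., 2002, Theorem 11.3). *Suppose that a regression function $\bar f$ is bounded by $\Lambda$ and the conditional variance is at most $M$. The least squares fit $\hat f$ over a fixed linear space $V$ from $n'$ samples, clipped at $\pm\Lambda$, satisfies*
$$\mathbb E\|\hat f-\bar f\|^2\le8\inf_{v\in V}\|v-\bar f\|^2+C\max(M,\Lambda^2)\frac{(1+\log n')\dim V}{n'}.$$

**Lemma 2.** *For each $\delta>0$ there is $C_\delta$ with the following property. Suppose that $C_0\ge C_\delta$, and either that $D\ge C_\delta\log(2k)$ or that (D2) holds and $D\ge C_\delta$. Then every list satisfies*
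$$\inf_{v\in V(\mathcal U)}\|v-f\|^2\le\delta\,\Phi(\mathcal U)+L^CJ/n .$$

**Lemma 3.** *For a suitable constant $d$, the event $\mathcal G=\{\|\hat G-G\|_{\rm op}\le1\}$ has probability at least $1-J/n$. On $\mathcal G$ there is a tensor $T=\sum_{j\in\mathcal N}w_j^{\otimes3}\otimes b_j$, depending on the data only through $\hat G$, with $c|\beta_j|\le|b_j|\le C|\beta_j|$ and*
$$\mathbb E\big(|\hat T_t-T|^2\mid\hat G,\hat f_t\big)\le C\|\hat f_t-f\|^2+CJ/n .$$

**Lemma 4.** *Let $T$ be as in Lemma 3, and let $\hat T$ be any tensor of the same format that is symmetric in its first three modes. With probability at least $1-1/n$, Algorithm 2 returns a list with $\Phi(\mathcal U)\le C|\hat T-T|^2+C/n$.*

The constants in Lemmas 1, 3 and 4 do not depend on $\delta$. A small $\delta$ therefore halves the expected value of $\Phi$ in each round, down to the statistical error.

## 4 A Hard Design

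This section constructs the instances for Theorem 3. Its notation is independent of Section 3. Let $k$ be large, and let $\gamma_v$ be the $N(0,v)$ density. Set
$$D=\lfloor c_0\log k\rfloor,\qquad\lambda=\sqrt D,\qquad h(z)=\sin z+e^{-D}\sin\lambda z,$$
where $c_0$ is a small absolute constant. A bar denotes convolution with the standard Gaussian density. For signed densities, $\equiv$ means that they give equal integrals to all polynomials of degree at most $D$ in each variable.

**Lemma 5.** *There are real functions $\kappa,\nu$ with $|\kappa|\le\gamma_1/2$ and $|\nu|\le4\gamma_1$, and a number $\delta\ge k^{-1/8}$, such that*
$$\bar\kappa\equiv0,\qquad h\bar\kappa\equiv\delta\gamma_2,\qquad\bar\nu=h\gamma_2 .$$

Thus $\pi_\pm=\gamma_1\pm\kappa$ are centered probability densities. After smoothing they have the same low moments, but they shift the mean of $h$ by $\pm\delta$. Across $k$ components these shifts add up to $\pm k\delta$, far more than the natural fluctuation $\sqrt k$. A slight coupling between the sign and the features can then cancel the visible signal.

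Put $\eta=1/((k-1)\delta)$, and define a signed density on $\mathbb R^k$ by
$$Q^*(\xi)=\frac12\sum_\pm\big(1\mp Z_\pm(\xi)\big)\prod_{j=1}^k\pi_\pm(\xi_j),\qquad Z_\pm(\xi)=\eta\sum_{j=1}^k\frac{\nu(\xi_j)}{\pi_\pm(\xi_j)}.$$
Write $\Sigma(z)=\sum_jh(z_j)$. Expand $Q^*$ into products and apply Lemma 5 in each coordinate. This gives
$$\bar Q^*\equiv\tfrac12\sum_\pm(1\mp\eta\Sigma)\,\gamma_2^{\otimes k}=\gamma_2^{\otimes k}, \tag{3}$$
$$\Sigma\,\bar Q^*\equiv\tfrac12\sum_\pm\big[\Sigma\pm k\delta\mp\eta\Sigma\{\Sigma\pm(k-1)\delta\}\big]\gamma_2^{\otimes k}=0. \tag{4}$$

It remains to make $Q^*$ nonnegative. Under $\pi_\pm^{\otimes k}$, the variable $Z_\pm$ is a sum of $k$ independent centered terms bounded by $8\eta$. Hoeffding's inequality gives $\mathbb P(|Z_\pm|>1)\le2\exp(-ck^{3/4})$, and $1+|Z_\pm|\le k$ always. Insert the indicator of $\{|Z_\pm|\le1\}$ in each term of $Q^*$ and renormalize. The result is a probability density $Q$ with
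$$\int|Q-Q^*|\le e^{-\sqrt k},\qquad Q\le2\big(\pi_+^{\otimes k}+\pi_-^{\otimes k}\big). \tag{5}$$

For an orthonormal frame $W$, let $W^T\xi$ have density $Q$, and let the component of $\xi$ orthogonal to $W$ be independent and standard Gaussian. Put $x=\xi+g$, and let $y\in\{-1,1\}$ have conditional mean
$$f_W(x)=\frac1{2k}\sum_{j=1}^kh(w_j^Tx). \tag{6}$$
By (3)–(5), statistics of degree at most $D$ in $x$ carry essentially no information about $W$.

## 5 Conclusion

Orthogonality, smoothness and normalization were introduced to make a network interpretable. In the forms (C1) and (C2), they also make it learnable under unknown smoothed designs. The cost is polynomial under a Poincaré inequality and $p^{O(\log 2k)}$ in general. Statistical query algorithms need an exponent of this order when $k\ge(\log p)^3$.

Several questions remain. First, our constants are far too large for practice, and we prove nothing about the gradient method of Yang et al. (2019). Second, we have not optimized the power of $k$ in (2), or treated near-orthogonal indexes and nonlinear links. Third, Theorem 3 concerns statistical queries only, and hardness for all polynomial-time algorithms remains open.

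## Appendix

### Proof of Lemma 2

We begin with a filter. For a function $r$ on a plane, put $[r]=\sup_z|r(z)|/(1+|z|)^{M+3}$. We also view $r$ as a function on $\mathbb R^p$, through the orthogonal projection onto that plane. Fix a real Schwartz function $\chi$ on $\mathbb R^2$ whose Fourier transform equals one on the unit disc and vanishes outside the disc of radius two. For $\lambda\ge1$, define
$$Kr(z)=\int\chi(t)\,r(z-t/\lambda)\,dt,\qquad Hr(z)=\mathbb E\,r(z+g).$$
We claim that
$$[Kr]\le C[r],\qquad[r-Kr]\le C[\nabla r]/\lambda,\qquad[H(r-Kr)]\le Ce^{-\lambda^2/4}[r]. \tag{7}$$
We also claim that, for $D\ge C\lambda^2$, the degree-$D$ Taylor polynomial $q$ of $Kr$ at the origin satisfies
$$\|Kr-q\|+\|\nabla(Kr-q)\|\le C2^{-D}[r]. \tag{8}$$

The first two bounds follow from $\int\chi=1$ and $1+|z-t|\le(1+|z|)(1+|t|)$. For the third, the multiplier $e^{-|\omega|^2/2}\{1-\hat\chi(\omega/\lambda)\}$ and its derivatives up to any fixed order have $L^1$ norm at most $Ce^{-\lambda^2/4}$. Its kernel is therefore bounded by $Ce^{-\lambda^2/4}(1+|t|)^{-M-6}$.

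The same reasoning bounds each derivative of $\chi$ of order $l$, along unit vectors, by $C3^l(1+|t|)^{-M-6}$. The corresponding derivative of $Kr$ thus has $[\cdot]$ at most $C(3\lambda)^l[r]$. By (D1), $|z|^l$ has $L^4$ norm at most $(C\sqrt l)^l$. Taylor's formula bounds the left side of (8) by $C\lambda(C\lambda/\sqrt D)^D[r]$, which proves (8).

*Remainders.* Take $S$ and $(u_j)$ attaining $\Phi=\Phi(\mathcal U)$, and put $v_j=w_j-u_j$. For a constant $\theta\in(0,1)$, let $S_0=\{j\in S:|v_j|\le\theta\}$ and $S_1=\mathcal N\setminus S_0$. Then $\sum_{S_1}\beta_j^2\le\Phi/\theta^2$.

For $j\in S_1$ put $r_j=h_j(w_j^Tx)$. For $j\in S_0$ put
$$r_j=h_j(w_j^Tx)-\sum_{i=0}^2h_j^{(i)}(u_j^Tx)\frac{(v_j^Tx)^i}{i!}. \tag{9}$$
Each $r_j$ depends on the projection to one plane, in which we apply $K$. For $j\in S_0$ we have $[r_j]\le C|v_j|^3$ and $\nabla r_j=\alpha_jw_j+\alpha_j'u_j$, where
$$\alpha_j=h_j'(w_j^Tx)-h_j'(u_j^Tx)-h_j''(u_j^Tx)\,v_j^Tx,\qquad\alpha_j'=-\tfrac12h_j'''(u_j^Tx)(v_j^Tx)^2 .$$
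Both $[\alpha_j]$ and $[\alpha_j']$ are at most $C|v_j|^2$.

*The general case.* Put $e=\sum_{\mathcal N}\beta_j(r_j-Kr_j)$. The filter commutes with differentiation, the $w_j$ are orthonormal, and $B(u_j)\le20$. Hence (7) gives
$$\|\nabla e\|^2\le C\sum_{S_0}\beta_j^2|v_j|^4+\frac C{\lambda^2}\sum_{S_1}\beta_j^2\le C\Big(\theta^2+\frac1{\lambda^2\theta^2}\Big)\Phi .$$
The Gaussian Poincaré inequality, applied conditionally on $\xi$, yields $\|e\|^2\le\|\nabla e\|^2+\mathbb E\{He(\xi)\}^2$. Also, $\sum_j|\beta_j|[r_j]\le C\sqrt{k\Phi}/\theta$. Let $q_j$ be the polynomial in (8) for $r_j$. By the triangle inequality, (7) and (8),
$$\Big\|\sum_{\mathcal N}\beta_j(r_j-q_j)\Big\|^2\le C\Big(\theta^2+\frac{\lambda^{-2}+ke^{-\lambda^2/2}+k4^{-D}}{\theta^2}\Big)\Phi .$$
Choose $\theta$ small, then $\lambda^2$ a large multiple of $\log(2k)$, and then $D\ge C\lambda^2$. The right side is at most $\delta\Phi/6$.

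*The case (D2).* Take $q_j=0$ for $j\in S_0$. For $j\in S_1$, the polynomial $q_j$ from (8) depends only on $w_j^Tx$. So $\nabla(r_j-q_j)$ is parallel to $w_j$ and has norm $\|\cdot\|$ at most $C(\lambda^{-1}+2^{-D})$. Condition (D2) gives
$$\mathrm{Var}\sum_{\mathcal N}\beta_j(r_j-q_j)\le C\Big(\theta^2+\frac{\lambda^{-2}+4^{-D}}{\theta^2}\Big)\Phi\le\frac{\delta\Phi}6$$
for suitable constants $\theta$, $\lambda$ and all $D\ge C\lambda^2$. The mean is absorbed by $\mathcal P_D$.

*Splines.* The intercept and the ridge functions outside $\mathcal N$ lie in $\mathcal P_2$. It remains to approximate the sums subtracted in (9). Replace $h_j$ by its piecewise Taylor approximation in $\mathcal S_J$, and replace $h_j',h_j''$ by piecewise constants in $\mathcal S_{J_1}$. Since $\mathbb P(|u_j^Tx|\ge R)\le2n^{-8}$, the $L^2$ error for index $j$ is at most $L^C(J^{-s}+|v_j|/J_1)$. The total error is at most $L^C(J^{-s}+\sqrt{k\Phi/J})$. Finally, $J^{-2s}\le J/n$, and $L^Ck/J$ is as small as we wish when $C_0$ is large. ∎

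### Proof of Lemma 3

Condition (D1) gives $\mathbb E|\phi(x)|^4\le p^C$, so Chebyshev's inequality bounds the probability that $\mathcal G$ fails. Fix $\hat G$ in $\mathcal G$. Then $\mathbb E\Psi\Psi^T\preceq I$, and consequently
$$|\mathbb E[Z\Psi(x)]|^2\le\mathbb EZ^2\quad\text{for every scalar random variable }Z. \tag{10}$$
Write $x'=x+\tau g'$ and $\mathcal T(r)=\tau^{-3}\mathbb E[r(x')\mathrm{He}_3(g')\otimes\Psi(x)]$. If $r$ is $C^3$ with derivatives of polynomial growth, then $\mathcal T(r)=\mathbb E[\nabla^3r(x')\otimes\Psi(x)]$.

*The operator $\mathcal T$ is bounded.* Take $r$ smooth and compactly supported, and condition on $\xi$. Expand $r(x')=\sum_lr_l$ into Hermite components in the standard Gaussian vector $(g+\tau g')/\sqrt{1+\tau^2}$. The tensor $\nabla^3r_l$ has Hermite degree $l-3$, and its second moment is at most $l^3$ times that of $r_l$. Since $\Psi(x)$ is a polynomial of degree at most $d$ in $(g,g')$, only the terms with $l\le d+3$ contribute. Applying (10) to each entry of their sum gives
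$$|\mathcal T(r)|^2\le(d+3)^3\,\mathbb E\,r(x')^2 .$$
By density, this extends to all $r$ with $\mathbb Er(x')^2<\infty$.

On $\{|z|\le1/\tau\}$, the density of $g+\tau g'$ is at most twice that of $g$. The complement has probability at most $n^{-2}$. For $r=\hat f_t-f$ we have $\mathbb Er(x')^4\le L^C$, and so $\mathbb Er(x')^2\le2\|r\|^2+L^C/n$. Moreover, $\hat T_t$ has conditional mean $\mathcal T(\hat f_t)$ and total variance at most $(pL)^C/n$. This proves the error bound with $T=\mathcal T(f)$, for which
$$b_j=\beta_j\,\mathbb E[h_j'''(w_j^Tx')\Psi(x)] .$$
Inequality (10) gives $|b_j|\le C|\beta_j|$.

*The lower bound on $|b_j|$.* We claim that there is an integer $d$, depending only on $M$, such that
$$\max_{0\le l\le d}\big|\mathbb E[h_j'''(w_j^Tx')(w_j^Tx)^l]\big|\ge1/d\qquad(j\in\mathcal N,\ \tau\le1/d). \tag{11}$$
Suppose that (11) fails for every $d$, with ridge functions $h_d$, projected densities $\rho_d$ and smoothing parameters $\tau_d\le 1/d$. Along a subsequence, $h_d$ converges locally uniformly to some $h$. The functions $\mathbb Eh_d'''(z+\tau_dg_1')/(1+|z|)^M$ are uniformly bounded. They converge weak-$*$ to $h'''/(1+|z|)^M$, where $h'''$ is the distributional derivative.

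Along a further subsequence, the laws of the projections of $\xi$ converge weakly. So $\rho_d$ converges pointwise to a strictly positive subgaussian density $\rho$. By Scheffé's lemma and the uniform tail bound, the convergence holds in $L^1$ with any polynomial weight. Therefore $\int z^lh'''\rho=0$ for all $l$. The Fourier transform of $h'''\rho$ is entire, so $h'''=0$ and $h$ is at most quadratic. But $\int(h_d-h)^2\rho_d\to0$, which contradicts (C2). This proves (11).

Finally, $(w_j^Tx)^l=a^T\phi(x)$ for a unit vector $a$. It therefore equals $\tilde a^T\Psi(x)$ with $|\tilde a|^2=a^T(\hat G+I)a\le\mathbb E(w_j^Tx)^{2l}+2\le C$. Now (11) yields $|b_j|\ge c|\beta_j|$. ∎

### Proof of Lemma 4

We use two published facts.

- A sum $Y$ of fixed symmetric $l\times l$ matrices with independent standard Gaussian coefficients satisfies $\mathbb P(\|Y\|_{\rm op}\ge t)\le2l\exp\{-t^2/(2\|\mathbb EY^2\|_{\rm op})\}$ (Tropp, 2012).
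- Suppose that a simple eigenvalue of a symmetric matrix has gap $\omega$. A symmetric perturbation of operator norm $e$ moves its unit eigenvector by at most $2^{3/2}e/\omega$, up to sign (Yu et al., 2015).

Put $\Delta=\hat T-T$, $t_j=|b_j|$ and $e_j=|\Delta(w_j,\cdot,\cdot)|$. Orthogonality gives $\sum_je_j^2\le|\Delta|^2$. Say that $j$ has scale $a$ if $a\le t_j<2a$. Fix $\eta=1/5000$. Let $S$ consist of the $j\in\mathcal N$ with $t_j\ge1/n$ and $e_j\le\eta t_j$ whose scale is not skipped.

*Indexes outside $S$.* If scale $a$ is skipped, the range of $P_a$ contains $k$ orthonormal vectors orthogonal to all $w_j$. Hence $|\Delta(P_a\cdot,\cdot,\cdot)|^2\ge ka^2/4$, while the indexes of scale $a$ have $\sum t_j^2\le4ka^2$. Since $\sum_aP_a\preceq4I$, we obtain
$$\sum_{j\notin S}t_j^2\le(64+\eta^{-2})|\Delta|^2+k/n^2. \tag{12}$$

*Projection.* Fix $j\in S$ of scale $a$, and drop the subscripts. With $z=w\otimes w\otimes b/t$, symmetry gives $|Aw-tz|\le e$ and $|A^Tz-tw|\le e$.

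For a singular triple $(\varsigma,v,v')$ of $A$, with $Av=\varsigma v'$, put $\epsilon_1=\langle v',Aw-tz\rangle$ and $\epsilon_2=\langle v,A^Tz-tw\rangle$. Then $(\varsigma^2-t^2)\langle v,w\rangle=\varsigma\epsilon_1+t\epsilon_2$. If $\varsigma\notin[a/2,4a]$, then $|\varsigma-t|\ge\max(\varsigma,t)/2$, so
$$\max(\varsigma,t)\,|\langle v,w\rangle|\le2\max(|\epsilon_1|,|\epsilon_2|).$$
Summing squares shows that $t|(I-P_a)w|$ and $|A(I-P_a)w|$ are at most $3e$. Therefore
$$\|\tilde A\|_{\rm op}\le4a\le4t,\qquad|\tilde Aw-w\otimes w\otimes b|\le10e. \tag{13}$$

*Initialization.* Let $\zeta$ be the component of the Gaussian array along $w\otimes b/t$. By (13), the contracted matrix is $\zeta(t\,ww^T+F)+Y$, where $|F|\le10e$ and $Y$ is independent of $\zeta$. The matrix $Y$ acts on a space of dimension at most $2k$, and $\mathbb EY^2\preceq\tilde A^T\tilde A$. So $\|Y\|_{\rm op}\le6a\sqrt{\log8k}$ with probability at least $1/2$.

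Independently, $\zeta\ge\eta^{-1}\sqrt{\log8k}$ with probability at least $(2k)^{-C}$. On both events, the top eigenvector is within $2^{3/2}\cdot16\eta<1/100$ of $\pm w$. The repetitions thus give every $j\in S$ a start within $1/100$ of $w_j$, with probability at least $1-1/n$. Fix one such run for each $j$.

*Iteration.* Suppose that $v=u-w$ has norm $\theta\le1/100$. By (13), $|\tilde T(u,u,u)-b|\le10e+12t\theta\le t/5$, so $\langle b,c_u\rangle\ge0.97t$. Write $u\otimes u=w\otimes u+v\otimes w+v\otimes v$. Symmetry and (13) give
$$\big|\tilde A^T(u\otimes u\otimes c_u)-\langle b,c_u\rangle(1-\theta^2)w\big|\le11e+4t\theta^2 .$$
The normalizing factor in the update is therefore at least $a/2$. The new error is at most $25e/t+\theta/2\le1/100$. The end point $u_j$ of the run satisfies
$$|u_j-w_j|\le50e_j/t_j+n^{-2}. \tag{14}$$

*The bound on $B$.* Expanding in coordinates shows that $B(u_j\otimes z_j)\le B(u_j)\max_j|z_j|$ for any vectors $z_j$. Consider the chosen runs at one scale and one step. We have
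$$u_j\otimes u_j\otimes c_{u_j}=u_j\otimes w_j\otimes c_{u_j}+u_j\otimes(u_j-w_j)\otimes c_{u_j},$$
and the first terms on the right are orthonormal. One update therefore turns a value $B$ into at most $8(1+B/100)$. Starting from $B\le\sqrt k$, we finish with $B\le10$. The end points at scale $a$ lie in the range of $P_a$, and $\sum_aP_a\preceq4I$. So the family over all scales has $B\le20$.

Combining (12), (14) and $c|\beta_j|\le t_j\le C$ completes the proof. ∎

### Proof of Theorem 1

Let $\bar f$ be $f$ clipped at $\pm\Lambda$. Then $\mathbb P(f\ne\bar f)\le2kn^{-8}$, and so $\|f-\bar f\|^2\le C/n$. Replacing each response $y$ by $y-f(x)+\bar f(x)$ changes the sample with probability at most $2n^{-6}$. All fits are bounded by $\Lambda$. Hence Lemma 1 applies conditionally on the earlier batches, at the cost of a constant factor and an additional error $L^C/n$.

Fix $\hat G$ in $\mathcal G$, and write $\Phi_t=\mathbb E\Phi(\mathcal U_t)$. Lemmas 1 and 2 give
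$$\mathbb E\|\hat f_t-f\|^2\le C_1\delta\,\Phi_{t-1}+(kL)^CJ/n .$$
Lemmas 3 and 4, together with $\Phi\le M^2$, give
$$\Phi_t\le C_2\,\mathbb E\|\hat f_t-f\|^2+CJ/n .$$
Take $\delta=1/(2C_1C_2)$. Either hypothesis (i) or (ii) makes $D$ large enough for Lemma 2. Thus $\Phi_t\le\Phi_{t-1}/2+(kL)^CJ/n$, and $\Phi_{m-1}\le(kL)^CJ/n$. This proves (2) on $\mathcal G$. The complement of $\mathcal G$ contributes at most $L^CJ/n$.

Each regression has at most $(kL)^CJ$ unknowns and costs at most $n(pL)^CJ^2$ operations. The other steps cost at most $n(pL)^C$. Since $J\le2n^{1/7}$, the total is $O(n^2)$. ∎

### Proof of Theorem 2

Let $\epsilon=(kL)^Cn^{-s/(2s+1)}$, and let $\alpha>0$ be a small constant. By the preceding proof, Lemma 3 and Markov's inequality, $\mathcal G$ holds and $\|\hat f-f\|+|\hat T_m-T|\le\epsilon$ with probability at least $1-\alpha$.

*Indexes.* Contract the last two modes of $\hat T_m$ with a fresh standard Gaussian array. The result is $\sum_{\mathcal N}\lambda_jw_jw_j^T+F$, where $\mathbb E|F|^2\le\epsilon^2$. The $\lambda_j$ are independent centered Gaussian variables with standard deviations at least $c\beta_*$.

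Put $\omega=\alpha\beta_*/k^2$. With probability at least $1-C\alpha$, the $\lambda_j$ differ from each other and from zero by at least $\omega$, and $|F|\le\epsilon/\sqrt\alpha$. If the constant in $\epsilon_n$ is large, then $|F|<\omega/4$. Return the eigenvectors whose eigenvalues exceed $\omega/2$ in modulus. By Weyl's inequality there are exactly $|\mathcal N|$ of them. The eigenvector bound gives $|\hat w_j-w_j|\le Ck^2\epsilon/\beta_*$, up to order and signs.

*Ridge functions.* Take a point $x_0=\xi_0+g_0$ from the reserved batch. For $u=\hat w_j$, set
$$\hat F_j(t)=\hat f\big(x_0+(t-u^Tx_0)u\big).$$
Let $R_0=C\sqrt{\log2k}$, with $C$ large. With probability at least $1-\alpha$, simultaneously for all indexes, the numbers $|u^T\xi_0|$, $|u^Tx_0|$ and $|w_l^Tx_0|$ are at most $R_0$, and $|(u-w_j)^Tx_0|\le R_0|u-w_j|$.

Given $\xi_0$, the variable $u^Tx_0$ is independent of $(I-uu^T)x_0$. If $|u^T\xi_0|\le R_0$, its density on $[-R_0,R_0]$ is at least $ce^{-2R_0^2}$. Hence
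$$\mathbb E\Big[1_{\{|u^T\xi_0|\le R_0\}}\int_{-R_0}^{R_0}(\hat f-f)^2\big(x_0+(t-u^Tx_0)u\big)\,dt\Big]\le(2k)^C\epsilon^2 .$$
By Markov's inequality, all these integrals are at most $(2k)^C\epsilon^2$, for a larger $C$, outside a further event of probability $\alpha$.

For $|t|\le R_0$, replacing $u$ by $w_j$ moves the argument of $f$ by at most $CR_0|u-w_j|$. Along this segment, $|\nabla f|\le CR_0^C$. By orthogonality, $f(x_0+(t-w_j^Tx_0)w_j)$ equals $\beta_jh_j(t)$ plus a constant. Choosing $\alpha$ small and enlarging the constant in $\epsilon_n$ proves the theorem. ∎

### Proof of Lemma 5

Convolving $e^{2i\omega z}\gamma_1(z)$ with $\gamma_1$ gives $e^{i\omega z-\omega^2}\gamma_2(z)$. So $\nu(z)=(e\sin2z+\sin2\lambda z)\gamma_1(z)$ has the required properties.

To construct $\kappa$, consider the discs of radius $1/3$ about $0$, $1$ and $-1$. Define $U=0$ near the first disc, and
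$$U(\zeta)=\pm\exp\big\{D\big(\tfrac34\zeta^2-(\zeta\mp1)^2\big)\big\}$$
near the disc about $\pm1$. Let $\Omega(\zeta)=\{\zeta(\zeta^2-\lambda^{-2})(\zeta^2-1)\}^{D+1}$. Let $\Pi$ be the polynomial of degree less than $5(D+1)$ that interpolates $U$ at the zeros of $\Omega$, with multiplicity. By uniqueness, $\Pi$ is real and odd. Hermite's formula gives
$$\Pi(\zeta)=\frac1{2\pi i}\oint\frac{\Omega(t)-\Omega(\zeta)}{t-\zeta}\,\frac{U(t)}{\Omega(t)}\,dt,$$
where the integral runs over the three circles. For $\lambda\ge6$ we have $|U/\Omega|\le e^{CD}$ on these circles. So every coefficient of $\Pi$ is at most $e^{CD}$ in modulus, with $C$ absolute.

Define the real function $\kappa$ by $\int e^{i\omega z}\kappa(z)\,dz=i\epsilon\,\Pi(\omega/\lambda)e^{-\omega^2/4}$. It is a combination of the functions $\lambda^{-l}\gamma_{1/2}^{(l)}$, $l<5(D+1)$, with coefficients bounded by $\epsilon e^{CD}$. Cauchy's estimate on a circle of radius $\lambda$ gives
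$$\lambda^{-l}|\gamma_{1/2}^{(l)}|\le C\,l!\,D^{-l}e^{3D}\gamma_1\le e^{CD}\gamma_1 .$$
Thus $|\kappa|\le\gamma_1/2$ for some $\epsilon=e^{-CD}$.

The Fourier transform of $\bar\kappa$ is $F(\omega)=i\epsilon\Pi(\omega/\lambda)e^{-3\omega^2/4}$. It vanishes to order $D+1$ at $0$ and $\pm1$. Also, $F(t\pm\lambda)=\pm i\epsilon e^{-t^2}+O(t^{D+1})$, and $e^{-t^2}$ is the transform of $\gamma_2$. Hence $\bar\kappa\equiv0$, $\bar\kappa\sin z\equiv0$ and $\bar\kappa\sin\lambda z\equiv\epsilon\gamma_2$. Take $\delta=\epsilon e^{-D}$, which is at least $k^{-1/8}$ when $c_0$ is small. ∎

### Proof of Theorem 3

We may assume $k\le p^{1/10}$. For larger $k$, we pad with zero components and decrease $c$.

*The instances (6) are admissible.* Condition (C1) is immediate. By (5), $Q$ is dominated by a fixed multiple of two products of centered subgaussian laws, which gives (D1). The density of $w_j^Tx$ is then bounded below on $[-1,1]$, and $|h-\sin|\le e^{-D}$, which gives (C2). Conditionally on $\xi$, the summands of $f_W$ are independent, and each $h(w_j^Tx)$ has variance bounded below. So $\|f_W\|^2\ge c_1/k$ for an absolute $c_1>0$.

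The rest follows the hidden-subspace method of Diakonikolas et al. (2017, 2021) and the counting argument of Feldman et al. (2017).

*Correlations.* Let $\mathbb E_0$ refer to $x\sim N(0,2I_p)$ with an independent uniform sign $y$. On $\mathbb R^k$, put
$$a_0=\bar Q^*/\gamma_2^{\otimes k}-1,\qquad a_1=\Sigma\,\bar Q^*/(2k\,\gamma_2^{\otimes k}).$$
A query has the form $\psi=\psi_0(x)+y\psi_1(x)$ with $|\psi_i|\le1$. By (5),
$$|\mathbb E_W\psi-\mathbb E_0\psi|\le\sum_{i=0}^1\big|\mathbb E_0[\psi_i(x)a_i(W^Tx)]\big|+e^{-\sqrt k}. \tag{15}$$

By (3) and (4), the Hermite expansion of $a_i$ has no terms of degree at most $D$. We have $|\bar Q^*|\le\frac k2\sum_\pm\bar\pi_\pm^{\otimes k}$ and $\bar\pi_\pm\le\frac32\gamma_2$. It follows that $a_i^2\le e^{p^{1/5}}$. A normalized Hermite product of degree $l\ge1$ involves at most $l$ coordinates, so its coefficient in $a_i$ is at most $k(3/2)^l$ in modulus. There are at most $k^l$ such products. The normalized degree-$l$ coefficient tensor $A_l$ of $a_i$ therefore satisfies $|A_l|^2\le k^2(3k)^l$.

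For independent uniformly random frames $W,W'$, each entry of $W^TW'$ exceeds $p^{-3/10}$ in modulus with probability at most $2\exp(-p^{2/5}/2)$. By a union bound, there are $\lceil e^{p^{1/3}}\rceil$ frames with $\|W^TW'\|_{\rm op}\le p^{-1/5}$ for all distinct pairs. For such a pair,
$$\big|\mathbb E_0[a_i(W^Tx)a_i(W'^Tx)]\big|=\Big|\sum_{l>D}\langle A_l,(W^TW')^{\otimes l}A_l\rangle\Big|\le k^2\sum_{l>D}(3p^{-1/10})^l\le p^{-D/20}.$$

*Counting.* Put $\varrho=p^{-D/50}$. Suppose that $N\ge1$ of these frames satisfy $|\mathbb E_0[\psi_ia_i(W^Tx)]|\ge\varrho/3$. Summing with suitable signs and applying Cauchy–Schwarz gives
$$N^2\varrho^2/9\le Ne^{p^{1/5}}+N^2p^{-D/20},$$
so $N\le e^{p^{1/4}}$. Since $k\ge(\log p)^3$, we also have $e^{-\sqrt k}\le\varrho/3$. By (15), the answer $\mathbb E_0\psi$ is valid at tolerance $\varrho$ for all but $2e^{p^{1/4}}$ frames.

Now fix the random bits of an algorithm that makes at most $e^{p^{1/4}}$ queries, and answer each query by $\mathbb E_0\psi$. We may clip its output $\hat f$ to $[-1,1]$, since this does not increase the error. Append the query $y\hat f(x)$, whose answer is zero. All answers are valid for a fraction $1-o(1)$ of the frames. For these frames,
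$$\|\hat f-f_W\|^2\ge\|f_W\|^2-2\,\mathbb E_W[y\hat f(x)]\ge\frac{c_1}k-2\varrho\ge\frac{c_1}{2k}.$$
Average over the random bits. Against the oracle that returns $\mathbb E_0\psi$ whenever this is valid, some frame has success probability $o(1)$. As $\varrho\le p^{-c\log k}$ for small $c$, the theorem follows. ∎
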